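# A Polynomial Iteration Bound for a BFGS SQP Method on Convex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for quasi-Newton sequential quadratic programming (SQP) methods usually postulate that the Hessian approximations stay well conditioned and that the subproblem multipliers stay bounded. We describe a feasible SQP method for convex problems that needs neither postulate. It uses first derivatives only. Each iteration solves at most two quadratic programs with shifted constraints and makes one scaled, damped BFGS update.

Suppose that the problem is given by convex polynomials of degree at most $r$ in $n$ variables, that one constraint is a ball, and that a strictly feasible point is known. We prove that the method finds an $\epsilon$-optimal point in $O(r^4N\ln(rNU/\epsilon))$ iterations. Here $N$ is $n$ plus the number of constraints of degree greater than two, and $U$ measures the size of the data and the closeness of the starting point to the boundary. The bound does not depend on the number of linear or quadratic constraints. It requires no linear independence, strict complementarity or second-order sufficiency. The proof covers all convex functions satisfying a certain curvature inequality, and an elastic formulation removes the need for a feasible starting point if constraint violations of size $\epsilon$ are allowed.

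**Keywords:** sequential quadratic programming, BFGS update, convex polynomial programming, worst-case complexity.

## 1. Quasi-Newton SQP Methods

We consider the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m.$$

We write $g$ for the gradient of $f$, $A$ for the Jacobian of $c$, and $L(x,\lambda)=f(x)-\lambda^Tc(x)$ for the Lagrangian. The feasible set is $\Omega$, $x^*$ is any solution, and $f^*=f(x^*)$. Unbarred quantities belong to the current iteration and barred quantities to the next.

A quasi-Newton SQP method moves to $\bar x=x+\alpha p$, where $p$ solves the quadratic program (QP)

$$\underset{p}{\text{minimize}}\ \ \psi(p)\equiv g^Tp+\tfrac12p^THp\qquad\text{subject to}\quad c+Ap\ge0. \tag{1.1}$$

The positive-definite matrix $H$ is built from differences of gradients of the Lagrangian. We denote the QP multiplier vector by $\mu$.

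Gill, Murray, Saunders and Wright [9] proved global convergence of such a method, NPSQP, which is the model for the code NPSOL. Like Han [11], they assume that the matrices $H$ are uniformly positive definite with bounded condition number. They also assume that all subproblems are regular, so that $\mu$ is bounded. These are hypotheses on the run rather than on the problem. They leave open how many iterations are needed when the Hessian of the Lagrangian is nearly singular or the active constraints are nearly dependent.

We show that a quasi-Newton SQP method can be made insensitive to these degeneracies on a large class of convex problems. The class is defined by a curvature inequality with a constant $\kappa$, and every convex polynomial of degree $r$ satisfies the inequality with $\kappa=16r^4$. Given a ball constraint and a strictly feasible point, the method needs

$$O\big(\kappa N\ln(\kappa NU/\epsilon)\big),\qquad N=n+q, \tag{1.2}$$

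iterations (Theorem 4.1), where $q$ is the number of constraints that are neither linear nor quadratic. The method does not use the values of $\kappa$, $U$ or $\epsilon$.

Section 2 reviews earlier work and explains the ingredients of the method. Section 3 gives the assumptions and the algorithm, and Section 4 proves (1.2). Section 5 applies the result to particular classes of problems, and Section 6 records its limitations.

## 2. Background

### 2.1. Introduction

Powell [18] proved that the unconstrained BFGS method converges on convex functions without assuming anything about its matrices. His argument, refined by Byrd and Nocedal [4], combines an upper bound on $H$ with a formula for $\det H$. It has been extended to reduced-Hessian methods for equality constraints [5] and to an interior method for convex problems with a strongly convex Lagrangian [2]. The constrained results are asymptotic. Jin, Jiang and Mokhtari [12] give explicit global rates for unconstrained BFGS, which depend polynomially on the condition number.

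Complexity results for methods that linearize the constraints include bounds polynomial in $1/\epsilon$ for nonconvex problems [6, 7], and linear rates governed by a condition number [3, 24].

Polynomial bounds are classical for other families of methods. Interior methods have them when a self-concordant barrier and its Hessian are available [15]. Cutting-plane methods solve any convex program with $O(n\ln(1/\epsilon))$ gradient evaluations, apart from the dependence of the logarithm on the data [13, 22]. For fixed degree and $q=O(n)$, the bound (1.2) is of that order. We know of no earlier bound for a quasi-Newton SQP method with nonlinear constraints that is polynomial in the dimensions and in the logarithms of $1/\epsilon$ and the data.

### 2.2. The Hessian approximation

We use the damped BFGS update of Powell [19]. Given a step $d\ne0$ and a gradient difference $y$, let $\tilde y=\vartheta y+(1-\vartheta)Hd$, where $\vartheta$ is the largest number in $[0,1]$ for which $\tilde y^Td\ge\frac15d^THd$. Then

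$$\mathcal B(H,d,y)=H-\frac{Hdd^TH}{d^THd}+\frac{\tilde y\tilde y^T}{\tilde y^Td}.$$

This matrix is positive definite, and the standard BFGS identities give

$$\frac{\det\mathcal B}{\det H}=\frac{d^T\mathcal Bd}{d^THd}=\omega,\qquad\omega\equiv\max\Big\{\frac15,\frac{y^Td}{d^THd}\Big\}. \tag{2.1}$$

If $y=Wd$ with $W\succeq0$, then also

$$\mathcal B(H,d,y)\preceq H+W. \tag{2.2}$$

To see this, note that $\tilde y=Yd$ for $Y=\vartheta W+(1-\vartheta)Hdd^TH/d^THd$, and that $Ydd^TY/d^TYd\preceq Y$.

After each update we multiply the matrix by $1-a$, where

$$a=1/(4N).$$

Scaling of quasi-Newton matrices goes back to Oren and Luenberger [16]. Its purpose here is to discard old curvature, so that $H$ defines a shrinking ellipsoid around the current level set. The kinship between BFGS and ellipsoid-type updates is discussed by Guo and Lewis [10].

### 2.3. The multiplier estimate

In NPSQP the multiplier estimate takes part in the linesearch, so $\mu$ enters it with weight $\alpha$. We keep this proportionality, though not the memory of earlier estimates, and form $y$ with

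$$\lambda=\min\{1,M\alpha\}\,\mu$$

for a constant $M$. Although $\mu$ may be enormous, the curvature that $\alpha\mu$ introduces into $H$ can be charged to the decrease in $f$ (Lemma 4.4). This fact replaces the assumption of bounded multipliers.

### 2.4. Treatment of the constraints

As in [9], a slack vector $s$ changes along with $x$. We use it as a reserve from which linearization errors are paid, so that all iterates are feasible.

For concave $c$, the linearization error of a step $d$ from $x$ is

$$e(x,d)=c(x)+A(x)d-c(x+d)\ge0.$$

Let $c_{q+1},\dots,c_m$ be linear or quadratic, with $Q_i=-\nabla^2c_i$. We use block-diagonal matrices $R=\operatorname{diag}(R_1,\dots,R_q,X)$ of order $N$, where the $R_i$ are scalars and $X$ is symmetric of order $n$. Define

$$s_i(R)=\begin{cases}R_i&\text{if }i\le q,\\ \frac12\operatorname{tr}(Q_iX)&\text{if }i>q,\end{cases}$$

$$E(x,d)=\operatorname{diag}\big(e_1(x,d),\dots,e_q(x,d),\,dd^T\big).$$

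The map $s(\cdot)$ is linear, it is non-negative on positive-semidefinite matrices, and

$$s\big(E(x,d)\big)=e(x,d). \tag{2.3}$$

The method keeps a matrix $R\succ0$ and the slack vector $s=s(R)\le c(x)$. By (2.3), $s$ can be updated without knowing the $Q_i$. The initial vector $s(I)$ is obtained from the errors of the $n$ coordinate steps.

If a step is made very short by lack of reserve, we store it as the *reference step*. The next subproblem is then asked for extra slack proportional to the error of that step. This device is related to second-order corrections [8] and to the tilted directions of feasible SQP methods [17].

If the request is granted, $\det R$ grows. If it is refused, the QP multipliers reveal curvature along the reference step that can be used to increase $\det H$. The product $\det H\det R$ thus plays the part that the product of slacks and multipliers plays in a primal-dual potential function [21].

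## 3. Statement of the Algorithm

For a differentiable function $h$, let $D_h(w,x)=h(w)-h(x)-\nabla h(x)^T(w-x)$. Our assumptions concern only the problem and the starting point.

**(i)** The functions $f,-c_1,\dots,-c_m$ are convex and twice continuously differentiable on $\mathbb R^n$. The constraints $c_{q+1},\dots,c_m$ are linear or quadratic, where $0\le q<m$, and $c_m(x)=r_0^2-\|x\|^2$ for some $r_0>0$.

**(ii)** There is a constant $\kappa\ge2$ such that each $h\in\{f,-c_1,\dots,-c_m\}$ satisfies

$$(w-x)^T\nabla^2h(z)(w-x)\le\kappa\big(D_h(w,x)+D_h(z,x)\big)\quad\text{for all }x,z,w\in\Omega. \tag{3.1}$$

**(iii)** The starting point satisfies $c(x_0)>0$.

Inequality (3.1) is linear in $h$, so it also holds for $L(\cdot,\lambda)$ whenever $\lambda\ge0$.

We let $U\ge2$ be any number with the following properties:

- $|f|$, $c_i$, $\|\nabla^2f\|$ and $\|\nabla^2c_i\|$ are at most $U$ on $\Omega$, and $(\operatorname{diam}\Omega)^2\le U$;
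- $c_i(x_0)\ge1/U$ for all $i$, and $\Omega$ contains the ball of radius $1/U$ about $x_0$.

The algorithm uses the constants $\sigma=2500$ and $M=2\sigma^2$. Initially $H=I$ and $R=\eta I$, where $\eta$ is the largest number such that $s(\eta I)\le c(x_0)$. There is initially no reference step. When a reference step exists, it consists of a point $\hat x$, a step $\hat d$ and a radius $\rho>0$, and we write $\hat e=e(\hat x,\hat d)$ and $\hat E=E(\hat x,\hat d)$.

An iteration consists of the following steps.

**1.** Find the solution $p$ and a multiplier vector $\mu$ of

$$\text{minimize}\ \ \psi(p)\qquad\text{subject to}\quad c+Ap\ge(1-a)s. \tag{3.2}$$

Let $-\delta$ be the optimal value. If $\delta=0$, stop.

**2.** If there is a reference step, set $b=\sigma\sqrt\delta/\rho$, and take $p$ and $\mu$ instead from

$$\underset{p,\ 0\le t\le1}{\text{minimize}}\ \ \psi(p)-\tfrac12\delta t\qquad\text{subject to}\quad c+Ap\ge(1-a)s+tb\hat e. \tag{3.3}$$

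The request is *granted* if $t=1$ and *refused* if $t<1$. Put $R(\alpha)=R+\alpha b\hat E$ if it is granted. Put $R(\alpha)=R$ if it is refused or there is no reference step.

**3.** Define

$$\phi_0(\alpha)=\frac{D_f(x+\alpha p,x)}{\alpha\delta},\qquad\phi_1(\alpha)=\operatorname{tr}\big(R(\alpha)^{-1}E(x,\alpha p)\big),$$

and $\phi=\max\{\phi_0,\phi_1\}$. If $\phi(1)\le\frac14$, set $\alpha=1$. Otherwise find $\alpha\in(0,1)$ with $\frac18\le\phi(\alpha)\le\frac14$. The step is *short* if $\alpha<1/M$.

**4.** Set

$$\bar x=x+\alpha p,\qquad\bar R=(1-a)R(\alpha)-E(x,\alpha p),\qquad\lambda=\min\{1,M\alpha\}\mu.$$

**5.** If a request was refused and $\alpha b\ge36$, call the iteration a *repeat* and put $(x',d)=(\hat x,\hat d)$. Otherwise put $(x',d)=(x,\alpha p)$. Set

$$y=\nabla_xL(x'+d,\lambda)-\nabla_xL(x',\lambda),\qquad\bar H=(1-a)\,\mathcal B(H,d,y).$$

**6.** Choose the next reference step as follows.

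- (a) If the step is short and the iteration is a repeat, keep $(\hat x,\hat d)$ and set $\bar\rho^{\,2}=y^Td$.
- (b) If the step is short, the iteration is not a repeat, and $\phi_1(\alpha)\ge\frac18$, take $(x,\alpha p)$ and set $\bar\rho^{\,2}=\max\{6\alpha^2\delta,\ y^Td\}$.
- (c) In all other cases, proceed with no reference step.

Each iteration evaluates $g$ and $A$ at one new point. Outside the QP solver, the storage is $O(n^2+mn)$.

## 4. Global Complexity Results

We divide the iterations into *cycles*. A cycle starts with no reference step and ends with the first iteration at which 6(c) applies. Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences.

For convex $h$ we have

$$\big(\nabla h(x'+d)-\nabla h(x')\big)^Td=D_h(x'+d,x')+D_h(x',x'+d)\ge D_h(x'+d,x').$$

Hence the vectors in Step 5 satisfy

$$y^Td\ge D_f(x'+d,x')+\lambda^Te(x',d). \tag{4.1}$$

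The first two lemmas show that the algorithm is well defined.

**Lemma 4.1.** *Suppose that $H\succ0$ and $0\le s\le c$. Then (3.2) is solvable and $\delta\ge0$. If $\delta>0$, Step 2 is well defined, and afterwards $g+Hp=A^T\mu$ and*

$$g^Tp\le-\tfrac12\delta,\qquad p^THp\le6\delta,\qquad\mu^Tc\le\frac{3\delta}{2a}. \tag{4.2}$$

*If a request is refused, then $b\,\mu^T\hat e\ge\frac12\delta$.*

**Proof.** The origin is feasible in both subproblems, so they have solutions and multipliers. Let $p^0$ solve (3.2), and write $\|v\|_H^2=v^THv$. Every $p$ feasible for (3.2) satisfies

$$\psi(p)\ge-\delta+\tfrac12\|p-p^0\|_H^2. \tag{4.3}$$

Taking $p=0$ gives $\|p^0\|_H^2\le2\delta$.

Since $\hat e\ge0$, the vector $p$ from (3.3) is feasible for (3.2). Comparison with the point $(p^0,0)$ gives $\psi(p)\le-\frac12\delta$. Therefore $g^Tp\le-\frac12\delta$, and (4.3) gives $\|p-p^0\|_H^2\le\delta$. It follows that $\|p\|_H^2\le(1+\sqrt2)^2\delta\le6\delta$.

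The optimality condition for $t$ says that $b\mu^T\hat e\ge\frac12\delta$ if $t<1$, and that $b\mu^T\hat e\le\frac12\delta$ if $t>0$. Using $s\le c$, complementarity and $g+Hp=A^T\mu$, we obtain

$$a\mu^Tc\le\mu^T\big(c-(1-a)s\big)=-g^Tp-p^THp+tb\mu^T\hat e\le-\psi(p)+\tfrac12\delta\le\tfrac32\delta.$$

When there is no reference step, the same estimates hold with $p=p^0$ and the term in $t$ omitted. ∎

**Lemma 4.2.** *At every iteration, $H\succ0$, $R\succ0$ and $0\le s(R)\le c(x)$. Every reference step satisfies*

$$\hat d^TH\hat d\le\rho^2,\qquad\operatorname{tr}(R^{-1}\hat E)\ge\tfrac18. \tag{4.4}$$

*If $\delta>0$, the steplength exists, and*

$$f(x)-f(\bar x)\ge\tfrac14\alpha\delta,\qquad\det\bar R\ge\tfrac12\det R(\alpha). \tag{4.5}$$

*In case 6(a), $\bar\rho\ge6\rho$.*

**Proof.** We argue by induction. The function $\phi$ is continuous on $(0,1]$ and tends to zero with $\alpha$, so the steplength exists. The first part of (4.5) follows from (4.2) and $\phi_0(\alpha)\le\frac14$.

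We have $R(\alpha)^{-1/2}\bar RR(\alpha)^{-1/2}=I-Y$, where $Y\succeq0$ and $\operatorname{tr}Y=Na+\phi_1(\alpha)\le\frac12$. Thus $0\prec\bar R\preceq R(\alpha)$, and $\det(I-Y)\ge1-\operatorname{tr}Y\ge\frac12$.

Next, the QP constraints and (2.3) give

$$\begin{aligned}c(\bar x)&=(1-\alpha)c+\alpha(c+Ap)-e(x,\alpha p)\\&\ge(1-a)s+\alpha tb\hat e-e(x,\alpha p)\ \ge\ s(\bar R)\ \ge\ 0,\end{aligned}$$

where the term in $t$ is absent if there is no reference step.

It remains to verify (4.4) for the next iteration. In case 6(b), $d^THd\le6\alpha^2\delta$, so (2.1) gives $d^T\bar Hd\le\bar\rho^{\,2}$. The trace inequality follows from $\phi_1(\alpha)\ge\frac18$ and $\bar R\preceq R(\alpha)$.

In case 6(a) the request was refused, so $\bar R\preceq R$ and the trace inequality persists. Since $\delta=b^2\rho^2/\sigma^2$, Lemma 4.1 and (4.1) give

$$\bar\rho^{\,2}=y^Td\ge M\alpha\,\mu^T\hat e\ge\frac{M\alpha\delta}{2b}=\alpha b\rho^2\ge36\rho^2.$$

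In particular $y^Td\ge d^THd$, so $d^T\bar Hd\le\bar\rho^{\,2}$ by (2.1). ∎

We next bound $H$ on a level set. For a given cycle, let $G$ be the value of $f-f^*$ at its start, and let

$$K=\{w\in\Omega:\ f(w)\le f^*+G\},\qquad S=\max_{w,w'\in K}\|w-w'\|_H^2.$$

Let $\bar S$ be defined with the same set $K$ and the matrix $\bar H$. The convex set $K$ contains $x^*$ and all iterates of the cycle. It therefore contains the segment from $x'$ to $x'+d$ in Step 5.

**Lemma 4.3.** *If $\Delta=f(x)-f^*$ is positive, then $\delta\ge\frac12\min\{a\Delta,\ \Delta^2/S\}$. In particular, the algorithm stops only at a solution.*

**Proof.** Take $p=\theta(x^*-x)$ with $\theta=\min\{a,\Delta/S\}$. Concavity gives

$$c+Ap\ge(1-\theta)c+\theta c(x^*)\ge(1-a)s.$$

So $p$ is feasible for (3.2), and $\psi(p)\le-\theta\Delta+\frac12\theta^2S\le-\frac12\theta\Delta$. ∎

**Lemma 4.4.** *With $C_0=816M$, every iteration of the cycle satisfies*

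$$\bar S\le\big(1-\tfrac12a\big)S+8\kappa G+\frac{C_0\kappa^2}{a}\big(f(x)-f(\bar x)\big). \tag{4.6}$$

**Proof.** Let $z,w,w',u\in K$ and $v=w-w'$. Writing $v=(w-u)-(w'-u)$, we see that any convex $h$ satisfying (3.1) also satisfies

$$v^T\nabla^2h(z)v\le8\kappa\max_{K}D_h(\cdot,u). \tag{4.7}$$

We apply this inequality twice.

First take $h=f$ and $u=x^*$. For $w\in K$ we have $g(x^*)^T(w-x^*)\ge0$, and hence $D_f(w,x^*)\le G$.

Second, take $h=L(\cdot,\mu)$ and $u=x$. By Lemma 4.1, for $w\in K$,

$$\begin{aligned}D_h(w,x)&=f(w)-f(x)-\mu^Tc(w)+\mu^Tc+p^TH(w-x)\\&\le G+\frac{3\delta}{2a}+\sqrt{6\delta S}.\end{aligned}$$

Let $\beta=\min\{1,M\alpha\}$, so that $L(\cdot,\lambda)=(1-\beta)f+\beta L(\cdot,\mu)$. We have $y=Wd$, where $W$ is the average of $\nabla_x^2L(\cdot,\lambda)$ over a segment in $K$. The two estimates give

$$\begin{aligned}v^TWv&\le8\kappa G+\frac{12\kappa\beta\delta}{a}+8\kappa\sqrt{6\beta\delta S}\\&\le8\kappa G+\tfrac12aS+\frac{204\kappa^2\beta\delta}{a},\end{aligned}$$

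where we used $\beta\le\sqrt\beta$ and the arithmetic-geometric mean inequality. By (4.5), $\beta\delta\le4M\big(f(x)-f(\bar x)\big)$. Finally, (2.2) gives $\bar H\preceq(1-a)H+W$, and (4.6) follows. ∎

The next lemma shows that a long cycle forces growth in

$$P=\det H\,\det R.$$

**Lemma 4.5.** *Every iteration satisfies $\bar P\ge\frac3{40}P$. Moreover, let $\tau_1$ be the value of $\alpha\sqrt\delta$ at the first iteration of a cycle, and let $F$ be the factor by which $P$ is multiplied during its first $\ell\ge1$ iterations.*

*(a) If these iterations leave a reference step with radius $\rho$, then $F\ge2^\ell\rho/(70\tau_1)$.*

*(b) If the $\ell$-th iteration ends the cycle, then $F\ge2^\ell\sqrt\delta/(C\tau_1)$, where $\delta$ belongs to that iteration.*

**Proof.** Write $\tau=\alpha\sqrt\delta$. Since $(1-a)^n\ge\frac34$, relations (2.1) and (4.5) give

$$\frac{\bar P}{P}\ge\frac38\,\omega\,\frac{\det R(\alpha)}{\det R}\ge\frac38\,\omega\ge\frac3{40}. \tag{4.8}$$

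Suppose that the iteration has a reference step and is not a repeat. If the request is granted, (4.4) gives

$$\det R(\alpha)/\det R\ge1+\alpha b\operatorname{tr}(R^{-1}\hat E)\ge\alpha b/8.$$

If it is refused, this ratio is one and $\alpha b<36$. In both cases the ratio is at least $\alpha b/36=\sigma\tau/(36\rho)$, so that

$$\bar P/P\ge26\,\omega\tau/\rho. \tag{4.9}$$

In case 6(b), $d^THd\le6\tau^2\le\bar\rho^{\,2}$, and so

$$\omega\ge\frac15\cdot\frac{\bar\rho^{\,2}}{6\tau^2}\ge\frac{\bar\rho}{5\sqrt6\,\tau}\ge\frac{\bar\rho}{13\tau}.$$

At the first iteration of a cycle, (4.8) then gives $\bar P/P\ge2\bar\rho/(70\tau_1)$. At a later iteration, (4.9) gives $\bar P/P\ge2\bar\rho/\rho$.

In case 6(a), Lemma 4.2 gives $\omega\ge\bar\rho^{\,2}/\rho^2\ge6\bar\rho/\rho$. By (4.8), again $\bar P/P\ge2\bar\rho/\rho$. Multiplying these inequalities proves (a).

Now consider the iteration that ends the cycle. There are three possibilities.

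- It is a repeat. Then the step is not short and $\lambda=\mu$. By (4.1), Lemma 4.1 and (4.4), $\omega\ge\delta/(2b\rho^2)=\sqrt\delta/(2\sigma\rho)$.
- It is not a repeat and the step is not short. Then $\omega\tau\ge\sqrt\delta/(5M)$.
- It is not a repeat, the step is short, and $\phi_1(\alpha)<\frac18$. Then $\phi_0(\alpha)\ge\frac18$, so $y^Td\ge\alpha\delta/8$ by (4.1). Since $d^THd\le6\alpha^2\delta$, we have $\omega\tau\ge\sqrt\delta/48$.

If $\ell=1$, the iteration is not a repeat, and (b) follows from (4.8). If $\ell>1$, then (4.8) or (4.9) gives $\bar P/P\ge\sqrt\delta/(C\rho)$. Combining this with (a) for the first $\ell-1$ iterations proves (b). ∎

From now on, $0<\epsilon\le1$ and

$$\Gamma=\kappa/a=4\kappa N,\qquad\Lambda=\ln(\kappa NU/\epsilon).$$

We write $P_{\rm init}$ for the initial value of $P$. Since every component of $s(I)$ is at most $nU$, we have $\eta\ge1/(nU^2)$ and hence $P_{\rm init}\ge e^{-CN\Lambda}$.

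**Lemma 4.6.** *If $f(x)-f^*>\epsilon$, then $\|H\|$ and $\|R\|$ are at most $e^{C\Lambda}$, and $P\le e^{CN\Lambda}$. If there is a reference step, then also $P/\rho\le e^{CN\Lambda}$.*

**Proof.** By Lemma 4.2, $R_i\le c_i\le U$ for $i\le q$, and $\operatorname{tr}X=s_m(R)\le c_m\le U$. Thus $\|R\|\le U$.

Initially $S\le U$, and passing to a new cycle can only shrink $K$. Both $G$ and the total decrease in $f$ are at most $2U$. Hence (4.6) gives, throughout the run,

$$S\le U+32\Gamma U+2C_0\kappa\Gamma U.$$

Contract the ball of radius $1/U$ about $x_0$ toward $x^*$ by the factor $\epsilon/(2U)$. By convexity, $f\le f^*+\epsilon$ on the resulting ball, so it lies in $K$. Its diameter is $\epsilon/U^2$, and therefore $\|H\|\le SU^4/\epsilon^2\le e^{C\Lambda}$. The bound on $P$ follows.

For a reference step, the bound on the constraint Hessians gives $\operatorname{tr}\hat E\le NU\|\hat d\|^2$. Together with (4.4), this yields

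$$\rho^2\ge\frac{\lambda_{\min}(H)\,\lambda_{\min}(R)}{8NU}.$$

Consequently $P/\rho\le\sqrt{8NU}\,\|H\|^{n-1/2}\|R\|^{N-1/2}\le e^{CN\Lambda}$. ∎

We can now prove the main result. Cycles in which $H$ is dominated by old curvature are counted with Lemma 4.4, and the others with Lemma 4.5.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Under assumptions (i)–(iii), all iterates are feasible and $f(x_k)$ decreases. For every $\epsilon\in(0,1]$, the algorithm reaches a point with $f(x_k)\le f^*+\epsilon$ within*

$$C\,\kappa N\ln(\kappa NU/\epsilon)$$

*iterations, where $N=n+q$.*

**Proof.** Feasibility and descent were shown in Lemma 4.2. Suppose that $k$ iterations have been made and that $f(x_k)-f^*>\epsilon$. We must show that $k\le C\Gamma\Lambda$.

The iterations form complete cycles $j=0,\dots,J-1$, of lengths $\ell_j$, followed by $\ell_J\ge0$ iterations of an incomplete cycle. Let $G_j$, $S_j$ and $P_j$ be the values at the start of cycle $j$. For $j<J$, put $\xi_j=\ln(G_j/G_{j+1})>0$. Then

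$$G_j-G_{j+1}\le\xi_jG_j,\qquad\sum_{j<J}\xi_j\le\ln(2U/\epsilon)\le\Lambda. \tag{4.10}$$

Define

$$Z_j=\max\{0,\ S_j/\Gamma-16G_j\},\qquad Z_j'=(1-\tfrac12a)^{\ell_j}Z_j.$$

Inequality (4.6) can be written as

$$\bar S/\Gamma-16G_j\le(1-\tfrac12a)(S/\Gamma-16G_j)+C_0\kappa\big(f(x)-f(\bar x)\big).$$

Thus, after $i$ iterations of a complete cycle $j$,

$$S/\Gamma\le16G_j+(1-\tfrac12a)^iZ_j+C_0\kappa\xi_jG_j. \tag{4.11}$$

The level sets are nested, so (4.10) and (4.11) give

$$Z_{j+1}\le Z_j'+(16+C_0\kappa)\xi_jG_j. \tag{4.12}$$

Call a complete cycle *stale* if $Z_j'\ge G_j$, and *fresh* otherwise.

*Stale cycles.* Let $u_j=\ln(1+Z_j/G_j)\ge0$. By (4.12),

$$1+\frac{Z_{j+1}}{G_{j+1}}\le e^{\xi_j}\Big(1+\frac{Z_j'}{G_j}\Big)\big(1+(16+C_0\kappa)\xi_j\big).$$

Hence $u_{j+1}\le\ln(1+Z_j'/G_j)+C\kappa\xi_j$, and the first term on the right is at most $u_j$.

For $Z\ge G_j$, the derivative of $\ln(1+Z/G_j)$ with respect to $\ln Z$ is at least $\frac12$. In a stale cycle that first term is therefore at most

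$$u_j-\tfrac12\ln(Z_j/Z_j')\le u_j-\tfrac14a\ell_j.$$

Summing over all complete cycles and using $u_0\le\ln(1+U/\epsilon)$, we obtain

$$\sum_{\rm stale}\ell_j\le\frac4a\,(u_0+C\kappa\Lambda)\le C\Gamma\Lambda. \tag{4.13}$$

Since $\ln(40/3)+\ln2<4$, the first assertion of Lemma 4.5 also gives

$$\ell_j\ln2\le\ln(P_{j+1}/P_j)+4\ell_j. \tag{4.14}$$

*Fresh cycles.* At the start of the last iteration of a fresh cycle,

$$(1-\tfrac12a)^{\ell_j-1}Z_j\le2Z_j'<2G_j.$$

So (4.11) gives $S\le18\Gamma G_j(1+C_0\kappa\xi_j)$. At the same point, $\Delta\ge G_{j+1}=e^{-\xi_j}G_j$. Since $a\ge1/\Gamma$, Lemma 4.3 gives

$$\delta\ge\frac{e^{-2\xi_j}G_j}{36\Gamma(1+C_0\kappa\xi_j)}.$$

At the first iteration of the cycle, (4.5) and $\alpha\le1$ give $\tau_1^2\le4\xi_jG_j$. Lemma 4.5(b) now yields

$$\ell_j\ln2\le\ln(P_{j+1}/P_j)+\tfrac12\ln(C\Gamma\xi_j)+\xi_j+\tfrac12\ln(1+C_0\kappa\xi_j).$$

Using $\ln\theta\le\theta$ and $\ln(1+\theta)\le\theta$, we conclude that

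$$\ell_j\ln2\le\ln(P_{j+1}/P_j)+C\Gamma\xi_j. \tag{4.15}$$

*The total count.* Add (4.14) over the stale cycles and (4.15) over the fresh cycles. By (4.10) and (4.13),

$$(k-\ell_J)\ln2\le\ln(P_J/P_{\rm init})+C\Gamma\Lambda. \tag{4.16}$$

If $\ell_J=0$, Lemma 4.6 completes the proof. Otherwise there is a reference step at $x_k$. Lemma 4.5(a), the bound $\tau_1^2\le8U$ and Lemma 4.6 then give

$$\ell_J\ln2\le\ln(70\tau_1)+\ln(P/\rho)-\ln P_J\le CN\Lambda-\ln P_J.$$

Adding this to (4.16) gives $k\le C\Gamma\Lambda$. ∎

The theorem counts subproblems and derivative evaluations. The next result bounds the function evaluations in the linesearch.

**Corollary 4.1.** *Under assumptions (i)–(iii), and while $f(x)-f^*>\epsilon$, Step 3 can be carried out with $O(\ln(\kappa N\Lambda))$ evaluations of $f$ and $c$.*

**Proof.** By convexity, $\phi_0(\alpha)$ and $E(x,\alpha p)/\alpha$ are nondecreasing in $\alpha$, whereas $R(\alpha)/\alpha$ is nonincreasing. Hence $\phi$ is nondecreasing.

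Suppose that $\phi(1)>\frac14$, and let $\alpha_*$ be the largest step with $\phi(\alpha_*)=\frac14$. Lemma 4.2 applies to this step, so $x+\alpha_*p\in\Omega$ and $\alpha_*\delta\le8U$.

For each function $h$ in (ii), put $\chi(\alpha)=D_h(x+\alpha p,x)$. Then (3.1) gives $\alpha_*^2\chi''\le2\kappa\chi(\alpha_*)$ on $[0,\alpha_*]$. Integration gives $\alpha_*\chi'(\alpha_*)\le2\kappa\chi(\alpha_*)$. By convexity, $\chi(\alpha)\ge\frac12\chi(\alpha_*)$ whenever

$$\big(1-1/(4\kappa)\big)\alpha_*\le\alpha\le\alpha_*.$$

On this interval we also have $\alpha^2\ge\frac12\alpha_*^2$ and $R(\alpha)\preceq R(\alpha_*)$. Thus every step in the interval is acceptable.

Taylor's theorem and (4.2) give

$$\phi_0(\alpha_*)\le3U\alpha_*\|H^{-1}\|,\qquad\phi_1(\alpha_*)\le48NU^2\alpha_*\|H^{-1}\|\,\|R^{-1}\|.$$

By Lemma 4.5 and Theorem 4.1, $P\ge e^{-C\Gamma\Lambda}$. With the norm bounds of Lemma 4.6, this shows that $\|H^{-1}\|$ and $\|R^{-1}\|$ are at most $e^{C\Gamma\Lambda}$. Hence $\ln(1/\alpha_*)\le C\Gamma\Lambda$.

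It now suffices to try $\alpha=2^{-1},2^{-2},2^{-4},2^{-8},\dots$ until $\phi(\alpha)\le\frac14$, and then to bisect on $\ln\alpha$. ∎

## 5. Use on Particular Classes of Problems

We now verify assumption (ii). We use Wilhelmsen's form of the Markov inequality [23]: if $T$ is a compact convex body of minimal width $w_T$, and $\pi$ is a polynomial of degree at most $r$, then

$$\max_T\|\nabla\pi\|\le\frac{4r^2}{w_T}\max_T|\pi|. \tag{5.1}$$

Inequalities related to the case $z=x$ of (3.1) have been used for convex polynomials in [1, 20].

**Lemma 5.1.** *Inequality (3.1) holds in each of the following cases.*

*(a) $h$ is a convex polynomial of degree at most $r$, and $\kappa=16r^4$.*

*(b) $Q\preceq\nabla^2h\preceq\nu Q$ on $\Omega$ for some $Q\succeq0$, and $\kappa=2\nu$. In particular, $\kappa=2$ for convex quadratics.*

*(c) $h$ is an affine function plus a positive combination of terms $\exp(v_j^Tx)$, each $v_j^Tx$ varies by at most $V\ge1$ over $\Omega$, and $\kappa=9V^2$.*

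**Proof.** (a) Let $B=D_h(w,x)+D_h(z,x)$ and

$$\pi(\theta,\zeta)=D_h\big(x+\theta(w-x)+\zeta(z-x),\,x\big).$$

By convexity, $0\le\pi\le B$ on the triangle $\theta,\zeta\ge0$, $\theta+\zeta\le1$, whose minimal width is $1/\sqrt2$. Apply (5.1) to $\pi-\frac12B$ and then to $\partial\pi/\partial\theta$. This gives $\partial^2\pi/\partial\theta^2\le16r^4B$ on the triangle. At $(0,1)$, that derivative is the left-hand side of (3.1).

(b) We have $D_h(w,x)\ge\frac12(w-x)^TQ(w-x)$, and the result follows.

(c) By linearity it is enough to treat one exponential. Put $\theta=v_j^T(w-x)$, $\zeta=v_j^T(z-x)$ and $\varphi(t)=e^t-1-t$. We need

$$\theta^2e^\zeta\le9V^2\big(\varphi(\theta)+\varphi(\zeta)\big).$$

If $\zeta\le1$, this follows from $\varphi(\theta)\ge\theta^2/(2+|\theta|)\ge\theta^2/(3V)$. If $\zeta\ge1$, it follows from $e^\zeta\le4\varphi(\zeta)$ and $\theta^2\le V^2$. ∎

In case (b), each function may have its own matrix $Q$, which may be singular and need not be known. Case (c) covers geometric programs in logarithmic variables.

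**Corollary 5.1.** *Suppose that (i) and (iii) hold, and that $f$ and the $c_i$ are polynomials of degree at most $r$. Then the algorithm finds a feasible point with $f\le f^*+\epsilon$ in $O(r^4N\ln(rNU/\epsilon))$ iterations. If all constraints are linear or quadratic and $r$ is fixed, the bound is $O(n\ln(nU/\epsilon))$, whatever the value of $m$.*

**Proof.** Combine Theorem 4.1 with Lemma 5.1(a). ∎

The last result needs no constraint qualification, so the feasible set may have empty interior.

**Corollary 5.2.** *Suppose that (i) holds with $r_0=1$ and that (NP) is feasible. Suppose also that on the unit ball the problem functions satisfy (3.1) with some $\kappa\ge2$, and are scaled so that $|f|\le1$ and $|c_i|\le1$. Apply the algorithm, starting from $(x,v)=(0,2)$, to*

$$\begin{aligned}\underset{x,\,v}{\text{minimize}}\quad&f(x)+3v/\epsilon\\ \text{subject to}\quad&c_i(x)+v\ge0\ \ (i<m),\qquad0\le v\le3,\\&1-\|x\|^2\ge0,\qquad10-\|x\|^2-v^2\ge0.\end{aligned}$$

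*After $O(\kappa N\ln(\kappa N/\epsilon))$ iterations, $f(x)\le f^*+\epsilon$ and $c_i(x)\ge-\epsilon$ for all $i$.*

**Proof.** The new problem satisfies (i)–(iii) with the same $q$ and $\kappa$. Its feasible set contains the ball of radius $\frac12$ about the starting point.

For each function $h$ in (ii) and $\|w\|\le1$, convexity gives $D_h(w,0)\le h(w)+h(-w)-2h(0)\le4$. Then (3.1) with $x=0$ gives $\|\nabla^2h\|\le8\kappa$ on the unit ball. We may therefore take $U=13\kappa/\epsilon$.

The point $(x^*,0)$ is feasible, so Theorem 4.1 yields an iterate with $f(x)+3v/\epsilon\le f^*+\epsilon$. Since $v\ge0$, we have $f(x)\le f^*+\epsilon$. Since $f^*-f(x)\le2$, we have $v\le\epsilon$. ∎

## 6. Concluding Remarks

The linear dependence on $n$ cannot be improved by more than a logarithmic factor for this method. If the ball is the only constraint and $x_0=0$, each iterate lies in the span of the earlier gradients of $f$. For $k\le(n-1)/2$, there is a convex quadratic with $\|\nabla^2f\|\le1$ and $\|x^*\|=1$ on which every such method has $f(x_k)-f^*\ge3/(32(k+1)^2)$ [14, Theorem 2.1.7].

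Theorem 4.1 concerns the algorithm of Section 3 and makes no claim about NPSQP or NPSOL themselves. It matches, but does not improve, the evaluation count of cutting-plane methods. The constants were chosen to shorten the proofs and are far too large for computation, and we report no numerical results.

We have proved only a linear rate. The fixed factor $1-a$, applied both to $H$ and to the slacks, stands in the way of superlinear convergence. It remains open whether this factor can be relaxed near a regular solution while the polynomial bound is retained.
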